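\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rmax}{\R_{\max}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\wP}{\mathsf{p}}
\newcommand{\wN}{\mathsf{n}}
\newcommand{\wT}{\mathsf{t}}

\title{A short proof of Gallai's criterion\\ for countably many precedence constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A precedence constraint bounds the difference of two real variables from below.
A countable system of such constraints is known to be solvable exactly when, for each pair of nodes of its graph, the weights of the paths from one to the other are bounded above.
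We prove this in a few lines by writing down a solution in closed form.
We then give short proofs of the theorems of Zorzenon and Raisch that the condition can be tested in strongly polynomial time $O(n^5)$ on $\N$-periodic and ultimately periodic graphs with $n$ nodes per layer.
These tests decide the consistency of P-time event graphs with $n$ transitions and at most one initial token per place.
All proofs are self-contained.

\medskip\noindent
\textbf{Keywords:} precedence constraints, potentials, periodic graphs, max-plus algebra
\end{abstract}

\section{Introduction}

A plant that repeats the same operations indefinitely may have to keep every waiting time between given limits.
P-time event graphs (P-TEGs) model such plants, and a P-TEG is called consistent if it can run forever within the limits.
Each limit gives inequalities $x_i\geq a+x_j$ between event times, known as precedence constraints, and an infinite run must satisfy infinitely many of them.
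Two questions follow: when does a countable system of precedence constraints have a real solution, and how can this be decided when the system is periodic?
Zorzenon and Raisch answered both in \cite{ZR}.
The purpose of this paper is to obtain their answers by simpler arguments.

\subsection{Literature review}

Gallai \cite{Gallai} showed that positive-weight circuits are the only obstacle to solving a finite system.
The main theorem of \cite{ZR} (Theorem~2 there) says that, for a countable system, the only obstacle is a pair of nodes joined by paths of arbitrarily large weight.
Its proof adds reverse arcs to the graph one at a time, checks that each addition keeps the path weights bounded, passes to a limit, and distinguishes cases by connectivity.

The same criterion had been found in optimal transport by Artstein-Avidan, Sadovsky and Wyczesany \cite{ASW}.
The simplest earlier proof that we know is the version of their argument given by Bartz, Bauschke and Gao \cite[Propositions~2.7 and~2.10]{BBG}.
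It first proves a triangle inequality for supremal path weights.
It then assigns the variables by induction, showing at each step that the values already chosen leave a nonempty interval for the next one.

For the periodic systems that arise from P-TEGs, Declerck \cite{Declerck} introduced a sequence of matrices whose stabilization implies consistency.
Munier Kordon \cite{Munier}, extending work of Lee and Park \cite{LP}, gave a weakly polynomial test under loose initial conditions.
Zorzenon and Raisch \cite{ZR24,ZR} obtained strongly polynomial tests, which in \cite{ZR} run in time $O(n^5)$ and also cover strict initial conditions.
Their proof uses a pumping argument on nested subpaths, a formula for the closure of a block matrix, and two decompositions of infinite sequences of paths by the pigeonhole principle.

\subsection{Our contributions}

The theorems below are those of \cite{ZR}, in the same generality; our contribution lies in the proofs.

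In Section~\ref{se:gallai} we prove the main theorem.
Number the nodes, and let $A^*_{ij}$ be the supremal weight of the paths from $j$ to $i$.
If no $A^*_{ij}$ is $+\infty$, then
\[
    x_i=\sup_j\Bigl(A^*_{ij}-\max_{k\leq j}A^*_{kj}\Bigr)
\]
is a real solution.
The verification needs no auxiliary lemma, induction, extension of partial solutions or discussion of connectivity.

Taking a supremum of columns of $A^*$ is the textbook method for finite systems \cite{CLRS}.
For infinite systems it appears without shifts in \cite[Lemma~3.1]{BBG}, where finiteness of the supremum is a hypothesis.
It appears with unspecified shifts in \cite{ZR}, where choosing them is identified as the difficulty.
What we add is the choice $\max_{k\leq j}A^*_{kj}$.
It comes from du Bois-Reymond's diagonal construction of one sequence that eventually dominates each of countably many others (see \cite{Hardy}).

In Sections~\ref{se:periodic} and~\ref{se:ultimate} we prove the two $O(n^5)$ bounds \cite[Theorems~3 and~4]{ZR}.
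We argue about solutions throughout, so no path has to be decomposed.
Two of the ideas have antecedents.
Lemma~\ref{le:extend} is a controlled-invariance statement in the spirit of \cite{Katz,ZRinv}.
Lemma~\ref{le:stable} is a variant of the Bellman--Ford bound for polynomial fixed-point equations \cite{GS,KSSK}, and we prove it directly using reduced costs, as in shortest-path algorithms.
Section~\ref{se:pteg} derives the consistency tests for P-TEGs with at most one initial token per place.

\subsubsection*{Notation}
We write $\N=\{1,2,\dots\}$ and $\Rmax=\R\cup\{-\infty\}$, and set $\sup\emptyset=-\infty$.
Vectors and matrices are compared entrywise.
They are called \emph{real} if all their entries lie in $\R$.

\section{Countable precedence graphs and constraints}\label{se:gallai}

This section contains the whole proof of the main theorem.

\subsection{Precedence constraints and graphs}

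Let $I$ be a finite or countably infinite set and let $A\in\Rmax^{I\times I}$.
The \emph{precedence constraints} defined by $A$ are
\begin{equation}\label{eq:constraints}
    x_i\geq A_{ij}+x_j\qquad(i,j\in I).
\end{equation}
Their \emph{precedence graph} $\graph(A)$ has node set $I$ and, whenever $A_{ij}\neq-\infty$, an arc of weight $A_{ij}$ from $j$ to $i$.
Paths are finite and may repeat nodes.
The weight of a path is the sum of the weights of its arcs, and each node is joined to itself by an empty path of weight $0$.

Let $A^*_{ij}\in\R\cup\{\pm\infty\}$ be the supremum of the weights of the paths from $j$ to $i$.
In the terminology of \cite{ZR}, $\graph(A)$ \emph{contains an $\infty$-weight path} if $A^*_{ij}=+\infty$ for some $i,j\in I$.

\subsection{Gallai's criterion for countable graphs}

\begin{theorem}\label{th:gallai}
Let $I$ be countable and $A\in\Rmax^{I\times I}$.
Then \eqref{eq:constraints} has a solution $x\in\R^I$ if and only if $\graph(A)$ contains no $\infty$-weight path.
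\end{theorem}

\begin{proof}
``$\Rightarrow$'': summing the constraints along any path from $j$ to $i$ shows that its weight is at most $x_i-x_j$.

``$\Leftarrow$'': number the nodes, so that $I\subseteq\N$, and put
\begin{equation}\label{eq:formula}
    c_j=\max_{i\leq j}A^*_{ij},\qquad x_i=\sup_{j}\,(A^*_{ij}-c_j),
\end{equation}
with all indices in $I$.
Each $c_j$ is real, as a maximum of finitely many elements of $\Rmax$ that include $A^*_{jj}\geq0$.
Each $x_i$ is real: the terms with $j\geq i$ are at most $0$, there are only finitely many others, and the term with $j=i$ is real.
Finally, a path from $j$ to $k$ followed by an arc from $k$ to $i$ is a path from $j$ to $i$.
Hence, for all $i,j,k\in I$,
\[
    A_{ik}+(A^*_{kj}-c_j)\leq A^*_{ij}-c_j\leq x_i .
\]
Taking the supremum over $j$ gives $A_{ik}+x_k\leq x_i$.
\end{proof}

\begin{example}
Consider the constraints $x_1\geq j+x_j$ for $j\geq2$.
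The supremum of the unshifted columns of $A^*$ has first entry $+\infty$, and the supremum of finitely many columns has entries $-\infty$.
Formula~\eqref{eq:formula} gives $c_1=x_1=0$ and, for $j\geq2$, $c_j=j$ and $x_j=-j$.
\end{example}

\begin{remark}
If the arc weights are integers, so are the $x_i$ in \eqref{eq:formula}.
This gives the integer version of the theorem noted in \cite{ZR}.
Countability cannot be dropped; see \cite[Example~2.11]{BBG}.
\end{remark}

\section{$\N$-periodic graphs}\label{se:periodic}

We now turn Theorem~\ref{th:gallai} into a finite test for graphs made of identical layers of $n$ nodes.

\subsection{Definitions}

From here on, matrices are $n\times n$ with entries in $\Rmax$ unless stated otherwise.
Operations on matrices and vectors are those of the max-plus algebra:
\[
    (X\oplus Y)_{ij}=\max\{X_{ij},Y_{ij}\},\qquad (XY)_{ij}=\max_k\,(X_{ik}+Y_{kj}).
\]
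The product is associative, is monotone, and distributes over $\oplus$.
Its identity $E$ has $0$ on the diagonal and $-\infty$ elsewhere.
The matrix with all entries $-\infty$ is denoted by $\mathcal{E}$.

\begin{definition}[$\N$-periodic graph]
For matrices $L,C,R$, the graph $\graph_\N(L,C,R)$ is the precedence graph, with node set $\{1,\dots,n\}\times\N$, of the constraints
\begin{equation}\label{eq:periodic}
    x(k)\geq Lx(k+1),\qquad x(k)\geq Cx(k),\qquad x(k+1)\geq Rx(k)\qquad(k\in\N)
\end{equation}
on vectors $x(k)\in\R^n$.
\end{definition}

\begin{definition}[Certificate]
Let
\[
    F(X)=C\oplus X^2\oplus LXR .
\]
A \emph{certificate} for $(L,C,R)$ is a matrix $P\in\Rmax^{n\times n}$ with $P\geq E$ and $P\geq F(P)$.
\end{definition}

\subsection{Detecting $\infty$-weight paths}

The first decision problem of \cite{ZR} is the following.

\medskip\noindent
$\infty$-WEIGHT $\N$-PATH\\
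\textbf{Instance:} $L,C,R\in\Rmax^{n\times n}$.\\
\textbf{Question:} Is there an $\infty$-weight path in $\graph_\N(L,C,R)$?

\medskip
Three lemmas, proved in Appendices~\ref{ap:cert}--\ref{ap:stable}, settle it.
A solution yields a certificate, a certificate yields a solution, and iterating $F$ finds a certificate if there is one.

\begin{lemma}\label{le:cert}
For every real solution $x$ of \eqref{eq:periodic}, there is a certificate $D$ with $Dx(k)\leq x(k)$ for all $k\in\N$.
\end{lemma}

\begin{lemma}\label{le:extend}
Let $P$ be a certificate.
Then some $y\in\R^n$ satisfies $y\geq LPRy$.
For every such $y$, \eqref{eq:periodic} has a real solution with $y\geq Lx(1)$ and $x(1)\geq Ry$.
\end{lemma}

Define
\[
    X_0=E,\qquad X_{h+1}=F(X_h),\qquad N=n^2-n .
\]
These matrices have entries in $\Rmax$.
They form a nondecreasing sequence, because $X_1\geq E^2=X_0$ and $F$ is monotone.

\begin{lemma}\label{le:stable}
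A certificate exists if and only if $X_{N+1}=X_N$.
In that case $X_N$ is the least certificate.
\end{lemma}

\begin{theorem}\label{th:periodic}
The graph $\graph_\N(L,C,R)$ contains no $\infty$-weight path if and only if $X_{N+1}=X_N$.
Consequently, $\infty$-WEIGHT $\N$-PATH can be decided in strongly polynomial time, with $O(n^5)$ additions and comparisons.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:gallai}, there is no $\infty$-weight path exactly when \eqref{eq:periodic} has a real solution.
By Lemmas~\ref{le:cert} and~\ref{le:extend}, this is equivalent to the existence of a certificate, and by Lemma~\ref{le:stable} to $X_{N+1}=X_N$.

The test evaluates $F$ at most $n^2$ times, with $O(n^3)$ operations each time.
By induction, every real entry of $X_h$ is a sum of at most $2^h$ input entries (the empty sum when $h=0$).
On rational inputs, all numbers computed therefore have polynomial bit length.
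\end{proof}

\begin{example}
A running example of \cite{ZR} is
\[
    L=\begin{bmatrix}\alpha&-\infty\\-\infty&-3\end{bmatrix},\quad
    C=\begin{bmatrix}-\infty&-\infty\\0&-\infty\end{bmatrix},\quad
    R=\begin{bmatrix}\beta&-\infty\\-\infty&2\end{bmatrix},\qquad \alpha,\beta\in\R .
\]
If $\alpha+\beta>0$, entry $(1,1)$ of $X_h$ increases at every step.
Otherwise only entry $(2,1)$ changes, and it equals $(h-1)\max\{0,\beta-3\}$ for $h\geq1$.
So there is no $\infty$-weight path exactly when $\alpha+\beta\leq0$ and $\beta\leq3$.
\end{example}

\begin{remark}
The particular test used in \cite{ZR} also follows.
Allow entries $+\infty$, with $-\infty$ absorbing in products, and write $Y^+=Y\oplus Y^2\oplus\cdots$.
Declerck's sequence is
\[
    \Pi(0)=C^+,\qquad \Pi(h+1)=(LQ_hR\oplus C)^+,\qquad\text{where } Q_h=E\oplus\Pi(h),
\]
and the test is $\Pi(n^2+1)=\Pi(n^2)\in\Rmax^{n\times n}$.
The sequence is nondecreasing and $Q_h^2=Q_h$, so $F(Q_h)\leq Q_{h+1}$.
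If the test succeeds, $Q_{n^2}$ is therefore a certificate.
Conversely, suppose that $X_N$ is a certificate.
Then $X_N^+=X_N$, and induction gives $X_h\leq Q_h\leq X_N$.
Thus $Q_h=X_N$ for $h\geq N$, so $\Pi(h)\leq X_N$ is constant from $h=N+1\leq n^2$ on.
\end{remark}

\section{Ultimately periodic graphs}\label{se:ultimate}

An ultimately periodic graph consists of two periodic halves attached to one middle layer.
The same lemmas apply to each half.

\subsection{Definitions}

Given matrices $L_\wN,C_\wN,R_\wN,C_\wT,L_\wP,C_\wP,R_\wP$, the \emph{ultimately periodic graph} $\graph_{\mathrm U}$ is the precedence graph, with node set $\{1,\dots,n\}\times\Z$, of
\begin{equation}\label{eq:ultimate}
\begin{array}{llll}
    x(k-1)\geq L_\wP x(k), & x(k)\geq C_\wP x(k), & x(k)\geq R_\wP x(k-1) & (k\geq1),\\[2pt]
    x(k+1)\geq R_\wN x(k), & x(k)\geq C_\wN x(k), & x(k)\geq L_\wN x(k+1) & (k\leq-1),\\[2pt]
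    & x(0)\geq C_\wT x(0).
\end{array}
\end{equation}
After the substitution $k\mapsto-k$, the second line is the first with $(R_\wN,C_\wN,L_\wN)$ in place of $(L_\wP,C_\wP,R_\wP)$.

\medskip\noindent
$\infty$-WEIGHT ULTIMATE-PATH\\
\textbf{Instance:} $L_\wN,C_\wN,R_\wN,C_\wT,L_\wP,C_\wP,R_\wP\in\Rmax^{n\times n}$.\\
\textbf{Question:} Is there an $\infty$-weight path in $\graph_{\mathrm U}$?

\subsection{Detecting $\infty$-weight paths}

The next lemma, proved in Appendix~\ref{ap:glue}, eliminates all variables except $x(0)$.

\begin{lemma}\label{le:glue}
System \eqref{eq:ultimate} has a real solution with $x(0)=y\in\R^n$ if and only if both of the following hold:
\begin{itemize}
    \item $(L_\wP,C_\wP,R_\wP)$ and $(R_\wN,C_\wN,L_\wN)$ have certificates;
    \item $y\geq Ky$, where $P_\wP$ and $P_\wN$ are their respective least certificates and
    \[
        K=C_\wT\oplus L_\wP P_\wP R_\wP\oplus R_\wN P_\wN L_\wN .
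    \]
\end{itemize}
\end{lemma}

\begin{theorem}\label{th:ultimate}
$\infty$-WEIGHT ULTIMATE-PATH can be decided in strongly polynomial time, with $O(n^5)$ additions and comparisons.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:gallai}, we must decide whether \eqref{eq:ultimate} has a real solution, and we use Lemma~\ref{le:glue}.
Two runs of the test of Theorem~\ref{th:periodic} either produce $P_\wP$ and $P_\wN$ or show that one of them does not exist.
If both exist, run the test once more on $(\mathcal{E},K,\mathcal{E})$.
For this triple, \eqref{eq:periodic} consists of independent copies of $y\geq Ky$.
\end{proof}

\section{Consistency of P-time event graphs}\label{se:pteg}

\subsection{Dynamics as systems of inequalities}

Following \cite[Section~5]{ZR}, we describe a P-TEG with $n$ transitions and at most one initial token per place by matrices $A^0,A^1\in\Rmax^{n\times n}$ and $B^0,B^1\in(\R\cup\{+\infty\})^{n\times n}$.
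A place from transition $j$ to transition $i$ with $\mu$ initial tokens has time limits $A^\mu_{ij}$ and $B^\mu_{ij}$.
If there is no such place, these entries are $-\infty$ and $+\infty$.

The P-TEG is \emph{consistent under loose initial conditions} if there are real firing times $x_i(k)$ with
\begin{equation}\label{eq:loose}
    A^\mu_{ij}+x_j(k)\leq x_i(k+\mu)\leq B^\mu_{ij}+x_j(k),\qquad x_i(k)\leq x_i(k+1)
\end{equation}
for all $i,j$, $\mu\in\{0,1\}$ and $k\in\N$.
It is \emph{consistent under strict initial conditions} if, for an initial time $t_0\in\R$, the firing times can be chosen to satisfy in addition
\begin{equation}\label{eq:strict}
    A^1_{ij}+t_0\leq x_i(1)\leq B^1_{ij}+t_0,\qquad t_0\leq x_i(1)
\end{equation}
for all $i,j$.

\subsection{Consistency with loose and strict initial conditions}

Set $L_{ij}=-B^1_{ji}$, $C_{ij}=\max\{A^0_{ij},-B^0_{ji}\}$ and $R=A^1\oplus E$, and define $X_h$ as in Section~\ref{se:periodic}.

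\begin{corollary}
A P-TEG with $n$ transitions and at most one initial token per place is consistent
\begin{itemize}
    \item under loose initial conditions if and only if $X_{N+1}=X_N$;
    \item under strict initial conditions if and only if $X_{N+1}=X_N$ and $LX_NR$ has no positive entry.
\end{itemize}
Both conditions can be checked in strongly polynomial time $O(n^5)$.
\end{corollary}

\begin{proof}
With these matrices, \eqref{eq:loose} is \eqref{eq:periodic}, so Theorems~\ref{th:gallai} and~\ref{th:periodic} give the first claim.
Condition \eqref{eq:strict} reads $y\geq Lx(1)$ and $x(1)\geq Ry$, where $y=(t_0,\dots,t_0)^\top$.
Apply Lemma~\ref{le:glue} with $(L_\wP,C_\wP,R_\wP)=(L,C,R)$ and the other four matrices equal to $\mathcal{E}$, so that $P_\wN=E$.
It shows that the P-TEG is consistent under strict initial conditions exactly when $X_{N+1}=X_N$ and $y\geq LX_NRy$.
Since all entries of $y$ are equal, the last inequality says that no entry of $LX_NR$ is positive.
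Checking this adds $O(n^3)$ operations.
\end{proof}

\section{Conclusions}

Gallai's criterion for countable systems follows from the usual proof for finite systems, once column $j$ of $A^*$ is lowered by the largest of its first $j$ entries.
With the criterion in hand, questions about paths in periodic graphs become questions about solutions, which can be built one layer at a time.
The resulting tests need only max-plus sums and products of matrices, and have the same $O(n^5)$ bound as those of \cite{ZR}.

\appendix

\section{Proof of Lemma~\ref{le:cert}}\label{ap:cert}

\begin{proof}
Put $D_{ij}=\inf_{k\in\N}\,(x_i(k)-x_j(k))\in\Rmax$.
A matrix $X$ satisfies $X\leq D$ exactly when $Xx(k)\leq x(k)$ for all $k$.
This property holds for $E$, $C$ and $D$, and hence for $D^2$.
It holds for $LDR$ because
\[
    LDRx(k)\leq LDx(k+1)\leq Lx(k+1)\leq x(k).
\]
Thus $E\leq D$ and $F(D)\leq D$.
\end{proof}

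\section{Proof of Lemma~\ref{le:extend}}\label{ap:extend}

\begin{proof}
For any $u\in\R^n$, the vector $v=Pu$ is real, since $P\geq E$, and satisfies $Pv\leq v$, since $P^2\leq P$.
As $C\leq P$ and $LPR\leq P$, it follows that
\begin{equation}\label{eq:image}
    v\geq Cv\qquad\text{and}\qquad v\geq LPRv .
\end{equation}
This proves the first assertion.

Now let $y\in\R^n$ satisfy $y\geq LPRy$.
Take $z\in\R^n$ with entries so negative that $LPz\leq y$, and put $y'=P(Ry\oplus z)$.
Then
\[
    y'\geq Ry\qquad\text{and}\qquad Ly'=LPRy\oplus LPz\leq y .
\]
Since $Ry\oplus z$ is real, $y'$ is real and satisfies \eqref{eq:image}.
The step can therefore be repeated from $y'$, and $x(1)=y'$, $x(2)=y''$, \dots\ is the required solution.
\end{proof}

\section{Proof of Lemma~\ref{le:stable}}\label{ap:stable}

\begin{proof}
If $X_{N+1}=X_N$, then $X_N$ is a certificate.
Conversely, let $D$ be any certificate.
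Induction gives $X_h\leq D$ for all $h$, so it only remains to show that $X_{N+1}=X_N$.

Write $X[e]$ for the entry of $X$ in position $e=(i,j)$.
Say that $e$ \emph{grows at step} $h\geq1$ if $X_h[e]>X_{h-1}[e]$.
No diagonal position ever grows, because $0\leq D_{ii}$ and $2D_{ii}\leq D_{ii}$ force $D_{ii}=0$.
Whenever $X_h[e]$ is real, define its \emph{slack} by $s_h(e)=D[e]-X_h[e]\in[0,+\infty)$.

We claim that if $e$ grows at step $h+1\geq2$, then some $f$ grows at step $h$ and has $s_h(f)\leq s_{h+1}(e)$.
The entry $F(X)[e]$ is the maximum of the finitely many terms
\[
    C_{ij},\qquad X_{ik}+X_{kj},\qquad L_{ik}+X_{k\ell}+R_{\ell j}.
\]
Let $T(X)$ be a term that attains the maximum at $X=X_h$.
Then
\[
    T(X_h)=X_{h+1}[e]>X_h[e]\geq T(X_{h-1}).
\]
So all summands of $T(X_h)$ are real, and some position $f$ occurring in $T$ grows at step $h$.
The difference $T(D)-T(X_h)$ is a sum of slacks that includes $s_h(f)$.
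Since $D[e]\geq T(D)$, we get $s_{h+1}(e)\geq T(D)-T(X_h)\geq s_h(f)$, as claimed.

Suppose that $X_{N+1}\neq X_N$.
Going backwards with the claim, we find positions $e_1,\dots,e_{N+1}$ such that $e_h$ grows at step $h$ and
\[
    s_1(e_1)\leq s_2(e_2)\leq\dots\leq s_{N+1}(e_{N+1}).
\]
There are only $N$ off-diagonal positions, so $e_h=e_m$ for some $h<m$.
This position grows again at step $m$, so $s_m(e_m)<s_h(e_h)$, a contradiction.
\end{proof}

\section{Proof of Lemma~\ref{le:glue}}\label{ap:glue}

\begin{proof}
``$\Rightarrow$'': the vectors $x(1),x(2),\dots$ solve \eqref{eq:periodic} for $(L_\wP,C_\wP,R_\wP)$.
By Lemmas~\ref{le:cert} and~\ref{le:stable}, the least certificate $P_\wP$ exists and satisfies $P_\wP x(1)\leq x(1)$.
Hence
\[
    L_\wP P_\wP R_\wP y\leq L_\wP P_\wP x(1)\leq L_\wP x(1)\leq y .
\]
The same argument for $x(-1),x(-2),\dots$ shows that $P_\wN$ exists and that $R_\wN P_\wN L_\wN y\leq y$.
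Together with $C_\wT y\leq y$, this gives $Ky\leq y$.

``$\Leftarrow$'': put $x(0)=y$, which satisfies the last line of \eqref{eq:ultimate}.
Lemma~\ref{le:extend}, applied to $y$ with $P_\wP$ and then with $P_\wN$, provides solutions of the first and second lines.
These lines share no variables other than $x(0)$.
\end{proof}

\end{document}
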